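# Memory and null steps in the composite proximal bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract** The composite proximal bundle method minimizes $h\circ c$, with $h$ sublinear and $c$ smooth, using cutting planes for $h$ that remain valid when the prox-center moves. We determine how many null steps are saved by keeping them. Let $\nu\ge3$ be the dimension of $\partial h(0)$ and $q=2^{\nu-2}$. Fix $\nu$, the stopping tolerance, the descent parameters, Lipschitz bounds for $h$ and $c$, and a lower bound for the prox-metrics. If the cuts of the last $b$ null steps are kept, then $N$ iterations include $O(N^{1-1/q}+Nb^{-1/(q-1)})$ null steps, whatever the number of variables. Examples with a constant prox-metric show that no admissible compression rule with $b$ cuts achieves a better order. We also show, for fixed $h$ with $\nu\ge2$, that queries along a path of length $\Lambda$ can be answered to accuracy $\tau$ with $O((1+\Lambda/\tau)^{1-2^{1-\nu}})$ calls to the oracle for $h$. This exponent is also optimal in the worst case.

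**Keywords** Bundle methods · Composite functions · Null steps · Bundle compression · Macbeath regions

**Mathematics Subject Classification** Primary 90C26 · 90C60; Secondary 52A27 · 65K10

## 1 Introduction and motivation

Consider the problem
$$\min_{x\in\mathbb R^n} f(x):=(h\circ c)(x),\tag{1}$$
where the inner mapping $c:\mathbb R^n\to\mathbb R^m$ is smooth and the outer function $h:\mathbb R^m\to\mathbb R$ is convex and positively homogeneous. Sagastizábal's composite bundle method [21] is an implementable form of the scheme of Lewis and Wright [16]. It uses two black-boxes:

- $(\mathtt{bb_c})$ returns $c(x)$ and $Dc(x)$;
- $(\mathtt{bb_h})$ returns $h(C)$ and some $G\in\partial h(C)$.

Its convergence analysis was recently extended in [20].

Although $f$ may be nonconvex, the cuts of this method never expire, because they are cuts for $h$. In [21, Sect. 7] this is given as a reason to carry the bundle across serious steps, and is contrasted with the restarts in [19]. We ask how much this memory is worth.

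The usual complexity analyses of bundle methods [7,8,14,17] do not answer the question. They bound the null steps at each prox-center and add up the results, so their estimates are at least linear in the number of serious steps. A benefit from multiple cuts is proved in [18,22] when the bundle can hold one cut for each of finitely many smooth pieces. For general $h$, classical approximation theory [4,9] shows that $O(N^{(\nu-1)/2})$ cuts give a fixed accuracy on a ball of radius $O(N)$ about the origin, where
$$\nu:=\dim\partial h(0)$$
is the $\mathcal V$-dimension of $h$ at $0$. For $\nu\ge3$ this is no fewer than one cut per iteration.

We use the fact that the trial points lie on a curve of length $O(N)$. Fix the dimensions of the outer function, the parameters of the method (including a positive tolerance), Lipschitz bounds for $h$ and $c$, and a lower bound for the prox-metrics. Our results are the following.

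- If $\nu\ge3$, $q=2^{\nu-2}$, and the cuts of the last $b$ null steps are kept, then the fraction of null steps among $N$ iterations is
$$O\big(N^{-1/q}+b^{-1/(q-1)}\big).\tag{2}$$
With unlimited memory there are thus $O(N^{1/2})$, $O(N^{3/4})$, $O(N^{7/8}),\dots$ null steps for $\nu=3,4,5,\dots$ (Theorem 2).
- Both terms in (2) are attained with $n=1$ and a constant prox-metric, under every admissible way of managing $b$ bundle elements (Theorem 3).
- For $\nu\ge2$, the worst-case number of calls to $(\mathtt{bb_h})$ needed to follow a path of length $\Lambda$ at a fixed accuracy has order $\Lambda^{1-2^{1-\nu}}$ (Theorem 4). When $Dc$ is Lipschitz, this gives a variant of the method whose number of outer calls is sublinear in the initial gap (Corollary 2).

These estimates concern the length of the run. They do not improve the dependence on the tolerance.

The closest geometric results known to us are on approximate solution paths of parametric problems. There, $O(1/\tau)$ pieces give accuracy $\tau$ under a Lipschitz-type dependence on the parameter [11], and the sharp order is $\tau^{-1/2}$ under concave dependence [12]. We have not found the intermediate exponents $1-2^{-j}$ in that literature. Our proofs use Macbeath regions [1,10], the logarithmic Laplace transform [5,15], and the volume argument behind Steiner formulas for convex functions [6].

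Section 2 recalls the method. Section 3 proves the geometric estimate, and Section 4 applies it to null steps. The matching examples are in Section 5, and outer calls are counted in Section 6. We close with a discussion of the scope of the results.

## 2 Composite bundle method

Let $K=\partial h(0)$, and let $L$ satisfy $|G|\le L$ on $K$, where $|\cdot|$ is the Euclidean norm. Then $h(C)=\max_{G\in K}G^\top C$, and $\partial h(C)$ is the set of maximizers. A bundle is a finite set $\mathtt B_\ell\subset K$, with model $\check h_\ell(C)=\max_{G\in\mathtt B_\ell}G^\top C$.

**Algorithm 1** (Composite bundle [21]) Choose $0<m_2<m_1<1$, $\mathtt{tol}>0$, $\mu_{\min}>0$ and $x^0$. Let $\mathtt B_0$ consist of one subgradient of $h$ at $c(x^0)$. Iteration $\ell$ has a center $x^k$, the Jacobian $D_k=Dc(x^k)$, and a positive definite matrix $M_k^\ell=M_k+\mu_\ell I$. Write $|d|^2_{k,\ell}=d^\top M_k^\ell d$.

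*Step 1 (Subproblem).* Let $d^\ell$ minimize $\check h_\ell(c(x^k)+D_kd)+\frac12|d|_{k,\ell}^2$. The trial point is $C^\ell=c(x^k)+D_kd^\ell$. A convex combination $\hat G^\ell$ of the elements active at $C^\ell$ satisfies
$$M_k^\ell d^\ell+D_k^\top\hat G^\ell=0.\tag{3}$$
Set $\hat e_\ell=f(x^k)-\hat G^{\ell\top}c(x^k)$ and
$$\delta_\ell=f(x^k)-\check h_\ell(C^\ell)-\tfrac12|d^\ell|^2_{k,\ell}=\hat e_\ell+\tfrac12|d^\ell|^2_{k,\ell}.\tag{4}$$

*Step 2 (Stopping test).* Stop if $\max(\hat e_\ell,|d^\ell|^2_{k,\ell})\le\mathtt{tol}$. Otherwise obtain $G^\ell\in\partial h(C^\ell)$.

*Step 3 (Type of step).* The step is *null* unless
$$h(C^\ell)\le f(x^k)-m_1\delta_\ell.\tag{5}$$
If (5) holds, obtain $\Gamma^\ell\in\partial h(c(x^k+d^\ell))$. The step is then *serious* if
$$\Gamma^{\ell\top}\big(C^\ell-c(x^k+d^\ell)\big)\ge-m_2\delta_\ell,\tag{6}$$
and *backtracking* otherwise.

*Step 4 (Updates).* A backtracking step keeps the bundle and takes $\mu_{\ell+1}\ge\mu_\ell+\mu_{\min}$. A null step takes $\mu_{\ell+1}\ge\mu_\ell$. A serious step sets $x^{k+1}=x^k+d^\ell$ and chooses a new metric. After a null or serious step, choose
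$$G^\ell\in\mathtt B_{\ell+1}\subset\mathtt B_\ell\cup\{G^\ell,\hat G^\ell,\Gamma^\ell\},\tag{7}$$
omitting $\Gamma^\ell$ if it was not computed. After a null step, also require $\hat G^\ell\in\operatorname{conv}\mathtt B_{\ell+1}$.

We call any bundle management obeying Step 4 *admissible*. This includes the selection and aggregation rules of [21], as well as restarting from $\{G^\ell\}$ at serious steps. The method has *memory* $b\in\{1,2,\dots,\infty\}$ if the bundle always contains the vectors $G^\ell$ of the last $b$ null steps, or of all null steps if there have been fewer. Memory $b$ can be implemented with $b+2$ bundle elements.

Given an accuracy $\tau>0$, we shall use the scaling
$$h\to h/(2L),\qquad G\to G/(2L),\qquad C\to p=2LC/\tau.\tag{8}$$
It makes $L=1/2$ and divides each linearization error $h(C)-G^\top C$ by $\tau$.

## 3 Cells of the outer function along a curve

In this section $L=1/2$. The *cell* of $h$ at $p$ is
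$$T(p)=\{v:\ h(p+v)+h(p-v)-2h(p)\le1\}.$$
Up to translation, it is the projection of a Macbeath region of the epigraph of $h$. Item (iii) below is a form of the overlap property of such regions [1,10].

**Lemma 1** (Cells) *The following holds.*

(i) *$T(p)$ is closed, convex and symmetric. It contains $p$ and the unit ball.*

(ii) *If $G\in\partial h(p)$ and $p'-p\in T(p)$, then $h(p')-G^\top p'\le1$.*

(iii) *If $p'-p\in\frac12T(p)$, then $T(p)\subset4T(p')$. If $p'-p\in\frac18T(p)$, then also $T(p')\subset4T(p)$.*

*Proof* The second difference defining $T(p)$ is convex and even in $v$, is at most $|v|$, and vanishes at $v=p$ by homogeneity. This gives (i).

For $G\in\partial h(p)$, the function $\varphi=h-G^\top(\cdot)$ is nonnegative, vanishes at $p$, and has the same second differences as $h$. Thus $\varphi(p+v)+\varphi(p-v)\le1$ for $v\in T(p)$, which gives (ii).

If $p'-p$ and $v$ lie in $\frac12T(p)$, then $\varphi(p'\pm v)\le1$. The second difference at $p'$ is therefore at most $2$, and $v/2\in T(p')$ by convexity. If $p'-p\in\frac18T(p)$, it follows that $p-p'\in\frac12T(p')$, and we may exchange $p$ and $p'$. □

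For $0<\beta\le1$, call a finite sequence $p_1,p_2,\dots$ *$\beta$-separated* if $p_j-p_i\notin\beta T(p_i)$ whenever $i<j$. We count such points by charging curvature to each of them. Since $h$ may be linear on most of a cell, we take the curvature from a smoothed function.

In the next two lemmas, suppose that $m=\nu\ge2$. Then $K$ has interior points and the cells are compact. Define
$$F(p)=\log\int_K\exp(G^\top p)\,dG .$$
Differentiation shows that $\nabla F(p)$ and $\nabla^2F(p)$ are the mean and covariance of the probability measure on $K$ with density proportional to $\exp(G^\top p)$. In particular, $F$ is convex and $\nabla F(p)\in K$. We write $\|\cdot\|_S$ for the norm with unit ball $S$.

**Lemma 2** (Curvature of a cell) *For all $p$ and $v$,*
$$v^\top\nabla^2F(p)v\ge\frac{\|v\|_{T(p)}^2}{16(\nu+1)^2}.$$

*Proof* We may assume that $h(p+v)+h(p-v)-2h(p)=1$. Let $\varepsilon(G)=h(p)-G^\top p$, which is affine and nonnegative on $K$. Choose $G_0\in\partial h(p)$ and $G_\pm\in\partial h(p\pm v)$. Then
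$$(G_+-G_-)^\top v=1+\varepsilon(G_+)+\varepsilon(G_-)=:\sigma.$$
The points $H_\pm=G_0+(G_\pm-G_0)/\sigma$ lie in $K$ and satisfy $\varepsilon(H_\pm)\le1$ and $(H_+-H_-)^\top v=1$.

Put $\theta=1/(\nu+1)$, $\Phi_\pm(G)=(1-\theta)G+\theta H_\pm$, and $\psi(G)=(G-\nabla F(p))^\top v$. The maps $\Phi_\pm$ send $K$ into $K$, and $\varepsilon\circ\Phi_\pm\le\varepsilon+\theta$ on $K$. A change of variables gives
$$\int_K\psi^2e^{-\varepsilon}\ge(1-\theta)^\nu e^{-\theta}\int_K(\psi\circ\Phi_\pm)^2e^{-\varepsilon}.$$
The factor in front is at least $e^{-4/3}>1/4$. Since $\psi\circ\Phi_+-\psi\circ\Phi_-=\theta$, the squares of these two functions add up to at least $\theta^2/2$. Adding the two inequalities and dividing by $\int_Ke^{-\varepsilon}$ yields $2v^\top\nabla^2F(p)v\ge\theta^2/8$. □

By John's theorem for symmetric convex bodies [13], there is a centered ellipsoid $E(p)$ with $T(p)\subset E(p)\subset\sqrt\nu\,T(p)$. By Lemma 1(i), its semi-axes satisfy
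$$1\le a_1(p)\le\dots\le a_\nu(p),\qquad a_\nu(p)\ge|p|.\tag{9}$$
For $a,\lambda\ge1$, let $w_\lambda(a)=\min(a,\lambda)(a^{-2}+\lambda^{-1})$. This equals $1/a+a/\lambda$ if $a\le\lambda$, and is at least $1$ otherwise. Hence
$$w_\lambda(a)\ge\max\{1/a,\ \lambda^{-1/2},\ \min(1,a/\lambda)\}.\tag{10}$$

**Lemma 3** (Separated points in a ball) *For a $\beta$-separated sequence and any ball $\mathbb B$ of radius $\lambda\ge1$,*
$$\sum_{p_i\in\mathbb B}\ \prod_{j=1}^\nu w_\lambda(a_j(p_i))\le A_\nu(\beta):=\Big(\frac{2\cdot10^4(\nu+1)^{5/2}}{\beta}\Big)^{\nu}.$$

*Proof* Let $\eta=\beta/17$. The sets $p_i+\eta T(p_i)$ are pairwise disjoint. Indeed, if $z$ lies in those with indices $i<j$, Lemma 1(iii) gives $T(p_j)\subset4T(z)\subset16T(p_i)$. Then $p_j-p_i\in17\eta T(p_i)$, contrary to separation.

Let $E_i$ be obtained from $E(p_i)$ by replacing each semi-axis $a_j$ with $\min(a_j,\lambda)$. For $p_i\in\mathbb B$, let $S_i=p_i+\eta\nu^{-1/2}E_i$. These sets lie in $p_i+\eta T(p_i)$, so they are disjoint. They also lie within distance $2\lambda$ of the center $z_0$ of $\mathbb B$.

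For $z\in S_i$ we have $T(z)\subset4E(p_i)$. Lemma 2 then gives $v^\top\nabla^2F(z)v\ge\gamma\|v\|^2_{E(p_i)}$ with $\gamma=1/(256(\nu+1)^2)$, and so
$$\det\big(\nabla^2F(z)+\lambda^{-1}I\big)\ge\gamma^\nu\prod_j\big(a_j(p_i)^{-2}+\lambda^{-1}\big).$$
The left side is the Jacobian determinant of $z\mapsto\nabla F(z)+(z-z_0)/\lambda$. This map is injective, being the gradient of a strongly convex function, and it sends every $S_i$ into the ball of radius $3$ about $0$. Comparing volumes, the sum in the statement is at most $(3\sqrt\nu/(\eta\gamma))^\nu\le A_\nu(\beta)$. □

We now apply Lemma 3 at radii $s,s^2,s^4,\dots$, chosen according to the shape of each cell. The dimension $m$ is again arbitrary.

**Theorem 1** (Separated points on a curve) *Let $L=1/2$. Consider a $\beta$-separated sequence on a curve of length at most $\Lambda$, where $\Lambda\ge1$.*

(i) *If $\nu\ge2$, the sequence has at most $(\nu+6)A_\nu(\beta)\,\Lambda^{1-2^{1-\nu}}$ terms.*

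(ii) *If $\nu\ge3$ and no cell $T(p_i)$ contains the ball of radius $\zeta$ about $0$, it has at most $(\nu+6)\sqrt\nu\,\zeta A_\nu(\beta)\,\Lambda^{1-2^{2-\nu}}$ terms.*

*Proof* Let $\mathcal V=\operatorname{span}(K-K)$. Up to a linear function, $h$ is the support function of the projection of $K$ onto $\mathcal V$. Its second differences therefore depend only on the projections of $p$ and $v$. Projecting onto $\mathcal V$ preserves all the hypotheses, so we may assume $m=\nu$.

In case (i), put $r=\nu$, $u_j=a_j$ and $A=A_\nu(\beta)$. In case (ii), we have $a_1(p_i)<\sqrt\nu\,\zeta$, so $w_\lambda(a_1(p_i))\ge1/(\sqrt\nu\,\zeta)$ by (10). We then put $r=\nu-1$, $u_j=a_{j+1}$ and $A=\sqrt\nu\,\zeta A_\nu(\beta)$. In both cases $r\ge2$, and for each ball of radius $\lambda\ge1$,
$$\sum_{p_i\in\mathbb B}\ \prod_{j=1}^rw_\lambda(u_j(p_i))\le A.\tag{11}$$
With $s=\Lambda^{2^{1-r}}$, it suffices to bound the number of points by $(r+6)A\Lambda/s$.

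Let $\lambda_j=s^{2^j}$. Then $\lambda_0\cdots\lambda_{j-1}=\lambda_j/s$ and $\lambda_{r-2}=\sqrt\Lambda$. Define the *type* of a point as the largest $j\in\{0,\dots,r-2\}$ such that $u_t\le\lambda_{t-1}$ for $1\le t\le j$. By (10), the first $j$ factors in (11) then have product at least $s/\lambda_j$, for every $\lambda\ge1$.

*Types $j\le r-3$.* Here $u_{j+1}>\lambda_j$. Taking $\lambda=\lambda_j$ makes each remaining factor at least $1$, so a ball of this radius contains at most $A\lambda_j/s$ points of type $j$. The curve is covered by $\lceil\Lambda/(2\lambda_j)\rceil\le\Lambda/\lambda_j$ such balls. Each of these $r-2$ types thus contributes at most $A\Lambda/s$ points.

*Type $r-2$, with $|p_i|>\Lambda$.* Take $\lambda=\Lambda$. By (9) and (10), the last two factors are at least $\Lambda^{-1/2}$ and $1$, so the whole product is at least $s/\Lambda$. One ball covers the curve, and there are at most $A\Lambda/s$ such points.

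*Type $r-2$, with $|p_i|\le\Lambda$.* Choose the integer $t\ge0$ for which $\lambda=2^{-t}\Lambda$ satisfies $\lambda/2<\max(1,|p_i|)\le\lambda$. The last two factors are at least $\lambda^{-1/2}$ and $1/2$. Apply (11) to the ball of radius $\lambda$ about $0$. At most $2A\sqrt{\Lambda\lambda}/s=2^{1-t/2}A\Lambda/s$ points share this $t$, and the sum over $t$ is less than $7A\Lambda/s$.

Adding the three contributions gives $(r+6)A\Lambda/s$. □

## 4 Number of null steps

We assume that
$$|Dc(x)|\le J\ \text{ on a convex set containing the centers},\qquad\lambda_{\min}(M_k^\ell)\ge\underline\mu>0.\tag{12}$$
By (3), $|d^\ell|\le LJ/\underline\mu$. With $\rho=LJ^2/\underline\mu$, it follows that
$$|C^\ell-c(x^k)|\le\rho,\qquad|c(x^{k+1})-c(x^k)|\le\rho.\tag{13}$$

**Theorem 2** (Memory and null steps) *Let $\nu\ge3$ and $q=2^{\nu-2}$. Suppose Algorithm 1 has memory $b$ and* (12) *holds. Set*
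$$\kappa=\max\Big\{1,\frac{12L^2J^2}{(1-m_1)\underline\mu\,\mathtt{tol}}\Big\},\qquad Q=4\sqrt\nu(\nu+6)A_\nu(1)\,\kappa^2.$$
*Among the first $N$ steps that are serious or null, the number of null steps is at most*
$$QN^{1-1/q}+Q^2Nb^{-1/(q-1)}.$$

*Proof* Backtracking steps change neither the center nor the bundle, so we disregard them. Let $\tau=(1-m_1)\mathtt{tol}/2$. At a null step the stopping test has failed, so $\delta_\ell>\mathtt{tol}/2$. By (4) and the failure of (5),
$$h(C^\ell)-G^\top C^\ell>(1-m_1)\delta_\ell>\tau\qquad\text{for all }G\in\mathtt B_\ell.\tag{14}$$
Apply the scaling (8). By (13), consecutive points of the sequence formed by $c(x^0)$ and the trial points are now at most $\kappa$ apart.

Let $p$ be the trial point of a null step and $p'$ its predecessor in this sequence. The bundle contains a subgradient at $p'$, so (14) and Lemma 1(ii) give $p-p'\notin T(p')$. It follows that $T(p)$ does not contain the ball of radius $4\kappa$. Otherwise $p'-p\in\frac12T(p)$, and by Lemma 1(iii) the cell $T(p')$ would contain the ball of radius $\kappa$.

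Split the null steps, in order, into groups of $b$, with at most one incomplete group at the end. At each step of a group, the bundle contains the cuts of all earlier steps of that group. By (14) and Lemma 1(ii), the trial points of a group are $1$-separated. If the group spans $W$ serious or null steps, these points lie on a polygon of length at most $\kappa W$. Theorem 1(ii), with $\zeta=4\kappa$, bounds the size of the group by $QW^{1-1/q}$.

The incomplete group therefore has at most $QN^{1-1/q}$ members. Each complete group spans at least $(b/Q)^{q/(q-1)}$ steps, and these spans are disjoint. The complete groups thus contain at most
$$bN(Q/b)^{q/(q-1)}\le Q^2Nb^{-1/(q-1)}$$
null steps in total. □

**Corollary 1** (Unlimited memory) *In Theorem 2, let $b=\infty$ and $\Delta=f(x^0)-\inf f<\infty$. The total number of null steps is at most*
$$\max\Big\{(2Q)^q,\ 2Q\Big(\frac{2\Delta}{(m_1-m_2)\mathtt{tol}}\Big)^{1-1/q}\Big\}.$$

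*Proof* As in [21, Lemma 1], at a serious step (5) and (6) give
$$f(x^{k+1})=\Gamma^{\ell\top}c(x^{k+1})\le h(C^\ell)+m_2\delta_\ell\le f(x^k)-(m_1-m_2)\delta_\ell.$$
At any stage, the number $N_s$ of serious steps is thus at most $2\Delta/((m_1-m_2)\mathtt{tol})$. The number $N_0$ of null steps satisfies $N_0\le Q(N_0+N_s)^{1-1/q}$. The two cases $N_0\ge N_s$ and $N_0<N_s$ give the two terms. □

## 5 Worst-case examples

The scales $s,s^2,s^4,\dots$ in the proof of Theorem 1 suggest the following construction.

**Example 1** (*A grid with repeatedly squared sides*) For integers $r,s\ge1$ and $1\le j\le r$, let
$$n_j=4s^{2^{j-1}},\qquad\sigma_j=2^jn_j,\qquad Z=\prod_{j=1}^r\{0,\dots,n_j-1\}.$$
Then $\#Z=4^rs^{2^r-1}$. With $R=\max_{z\in Z}|z|^2$, define vectors in $\mathbb R^{r+1}$ by
$$g_z=\Big(\frac{2z_1}{\sigma_1},\dots,\frac{2z_r}{\sigma_r},-\frac{|z|^2}R\Big),\qquad p_z=(\sigma_1z_1,\dots,\sigma_rz_r,R).$$
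We have $|g_z|\le2$ and
$$g_w^\top p_z=|z|^2-|z-w|^2.\tag{15}$$
Let $h_0$ be the support function of $K_0=\operatorname{conv}\{g_z:z\in Z\}$. The indices $0,e_1,\dots,e_r,2e_1$ show that $\dim K_0=r+1$. By (15), $\partial h_0(p_z)=\{g_z\}$.

List $Z$ in back-and-forth order: $z_1$ sweeps its range, $z_2$ advances by one, $z_1$ sweeps back, and so on. Append the reversed list, then the original list, and continue alternately. This gives a sequence $z^1,z^2,\dots$ made of *laps*, each visiting every point of $Z$ once.

From $z^t$ to $z^{t+1}$, at most one coordinate changes, and it changes by one unit. Coordinate $j$ can change only if $n_1\cdots n_{j-1}$ divides $t$. Since $\sigma_j/(n_1\cdots n_{j-1})=16s2^{-j}$,
$$\sum_{t=1}^{i}|p_{z^{t+1}}-p_{z^t}|\le16si\qquad\text{for all }i.\tag{16}$$
□

Following this path need not cause null steps, since serious steps also supply new cuts. We therefore add one kink, which the trial points cross only at the grid points.

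**Theorem 3** (Sharpness) *There is an absolute constant $J_0$ with the following property. Let $\nu\ge3$, $q=2^{\nu-2}$, $N\ge1$ and $2\le b\le\infty$. There exist*

- *a sublinear function $h$ on $\mathbb R^{\nu+1}$, with $\dim\partial h(0)=\nu$ and $L\le3$, and a black-box for it;*
- *a $C^2$ mapping $c:\mathbb R\to\mathbb R^{\nu+1}$, with $|c'|,|c''|\le J_0$ and $h\circ c$ coercive,*

*such that the following holds. Run Algorithm 1 from $x^0=0$ with $M_k=0$, $\mu_\ell=1$, any $0<m_2<m_1<1$, any $\mathtt{tol}<1$, and any admissible management with $\#\mathtt B_\ell\le b$. The first $N$ steps are all serious or null, and the number of null steps among them is at least*
$$\tfrac1{2000}\max\big\{N^{1-1/q},\ Nb^{-1/(q-1)}\big\}-1.$$

*Proof* *The data.* Use Example 1 with $r=\nu-2$ and $s=\lceil\min\{N^{1/q},b^{1/(q-1)}\}\rceil$. For $(\pi,y,t)\in\mathbb R^{r+1}\times\mathbb R\times\mathbb R$, let
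$$h(\pi,y,t)=h_0(\pi)+\max(0,y)+t.$$
Thus $K=K_0\times[0,1]\times\{1\}$. The black-box returns $(g,\alpha,1)$ with $g\in\partial h_0(\pi)$, taking $\alpha=1$ if $y>0$ and $\alpha=0$ otherwise.

Define points $\pi_k$ as follows. Start with $\pi_{-1}=\pi_0=\pi_1=5p_{z^1}$. Go from $5p_{z^i}$ to $5p_{z^{i+1}}$ in the least positive number of equal steps of length at most $1/8$, then repeat the endpoint once. Let $k_1=1$, and for $i\ge2$ let $k_i$ be the index of the repeated copy of $5p_{z^i}$. We call $k_i$ a *trap at $z^i$*. By (16),
$$k_i+1\le642si.\tag{17}$$

For integers $0\le k\le N$, prescribe
$$c(k)=(\pi_k,-4,-3k),\qquad c''(k)=0,\qquad c'(k)=\begin{cases}(0,4,-2)&\text{if $k$ is a trap},\\(0,0,-1)&\text{otherwise.}\end{cases}$$
For $k<0$ take $c(k)=(\pi_0,-4,-3k)$, and for $k>N$ take $c(k)=(\pi_N,-4,3k-6N)$, with zero derivatives in both cases. Interpolate on each $[k,k+1]$ by the quintic Hermite polynomial. The increments and prescribed derivatives are bounded by absolute constants, hence so are $c'$ and $c''$. The function $f$ is Lipschitz and $f(k)\to\infty$ as $|k|\to\infty$, so $f$ is coercive.

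*The run.* Say that $(g,\alpha,1)$ is *unmarked* if $\alpha=0$, and *marked by $z$* if $g=g_z$ and $\alpha\ge1/4$. We prove by induction that each of the first $N$ iterations has center $x^k=k$, and that

(a) the bundle contains some $(g,0,1)$ with $g\in\partial h_0(\pi_{k-1})$;

(b) each bundle element is marked or unmarked.

These statements hold initially. Write $\varepsilon(g)=h_0(\pi_k)-g^\top\pi_k\ge0$.

Suppose first that $k$ is not a trap. The value of a cut $(g,\alpha,1)$ at $c(k)+c'(k)d$ is
$$f(k)-\varepsilon(g)-4\alpha-d,$$
so $d^\ell=1$. The element in (a) has $\varepsilon(g)\le4|\pi_k-\pi_{k-1}|\le1/2$, whereas a marked element has $4\alpha\ge1$. Hence $\hat G^\ell$ is unmarked, $\hat e_\ell\le1/2$, and $\delta_\ell\le1$. Since $h(C^\ell)=f(k)-1$, test (5) holds.

Now suppose that $k$ is a trap at $z$. The value of a cut is
$$f(k)-\varepsilon(g)+4\alpha(d-1)-2d.$$
By (a), the bundle contains $(g_z,0,1)$. Elements marked by $w\ne z$ have $\varepsilon(g_w)\ge5$ by (15), and unmarked elements with $g\ne g_z$ have $\varepsilon(g)>0$. For $d<9/4$, only elements with $g=g_z$ can therefore be active, and the model equals
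$$f(k)-2d+4\bar\alpha\max(0,d-1).$$
Here $\bar\alpha$ is the largest $\alpha$ among the elements with $g=g_z$. There are two cases.

- If no element is marked by $z$, then $\bar\alpha=0$, $d^\ell=2$, $\delta_\ell=2$ and $h(C^\ell)=f(k)$. The step is null, and $G^\ell=(g_z,1,1)$ is marked by $z$. The aggregate $(g_z,0,1)$ is an extreme point of $K$, so Step 4 keeps it in the bundle. Thus (a) and (b) persist.
- If some element is marked by $z$, then $\bar\alpha\ge1/4$ and $d^\ell=1$. By (3), $\hat G^\ell=(g_z,1/4,1)$, which is marked by $z$. We have $\delta_\ell=3/2$ and $h(C^\ell)=f(k)-2$, so (5) holds.

Whenever (5) holds above, we have $d^\ell=1$ and $\Gamma^\ell=(g,0,1)$ for some $g\in K_0$. Consequently,
$$\Gamma^{\ell\top}\big(C^\ell-c(k+1)\big)\ge-2|\pi_{k+1}-\pi_k|+3-2>0,$$
and the step is serious. The $y$-coordinate of $C^\ell$ is $-4$ or $0$, so $G^\ell$ is unmarked and gives (a) at $k+1$. Property (b) persists by (7). The stopping test always fails because $d^\ell\ge1$. This completes the induction.

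*The count.* Let $i=\lfloor N/(643s)\rfloor$. Each trap causes at most one null step, so by (17) the first $i$ traps are passed within $N$ iterations.

An element marked by $z$ can enter the bundle only at a trap at $z$, and each lap has exactly one such trap. That trap causes a null step unless an element marked by $z$ was present when the lap began. Hence every trap of the first lap causes a null step, and at most $b$ traps of each later lap fail to do so.

If $s\ge N^{1/q}$, then $i\le s^{q-1}\le\#Z$, and all $i$ traps belong to the first lap. Otherwise $s\ge b^{1/(q-1)}$, so $\#Z\ge4b$, and at most $bi/\#Z\le i/4$ of the traps cause no null step. In both cases there are at least $3i/4$ null steps. The result follows from $s\le2\min\{N^{1/q},b^{1/(q-1)}\}$. □

Since $c''$ vanishes at the centers, $M_k=0$ is also the second-order choice proposed in [21, (30)].

*Remark 1* (*A threshold for the dimension*) Take $b=\infty$ and fix $\kappa$. Then $\log Q=O(\nu\log\nu)$. If $3\le\nu\le\theta\log_2\log_2N$ for a fixed $\theta<1$, Theorem 2 shows that the fraction of null steps tends to zero as $N\to\infty$. If $\nu\ge2+\log_2\log_2N$, Theorem 3 gives runs with at least $N/4000-1$ null steps. On the class of data in Theorem 3, unlimited memory thus stops making null steps rare at $\nu\sim\log_2\log_2N$. □

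## 6 Calls to the outer black-box

Algorithm 1 calls $(\mathtt{bb_h})$ at every iteration, even when its model is accurate. To avoid this, one must certify in advance where a cut remains accurate. Call $G$ a *$\tau$-answer* at $C$ if
$$G\in K\quad\text{and}\quad G^\top C\ge h(C)-\tau.$$
The *variation* of a sequence of requests $C_1,C_2,\dots$ is $\sum_t|C_{t+1}-C_t|$.

Stored oracle answers are also reused in lazy conditional gradient methods [3]. The exchange procedure in the proof below is the one used for barycentric spanners [2].

**Theorem 4** (Answering requests along a path) *Let $\nu\ge2$.*

(i) *Given $m$, $L$, $\tau$ and $(\mathtt{bb_h})$, a deterministic procedure gives a $\tau$-answer to each request as it arrives. Each answer is a vector returned by $(\mathtt{bb_h})$. While the variation is at most $\Lambda$, the procedure makes at most*
$$Q_m(1+L\Lambda/\tau)^{1-2^{1-\nu}}$$
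*calls, where $Q_m$ depends only on $m$.*

(ii) *Let $m=\nu$ and $L\Lambda/\tau\ge1$. There is a sequence of requests with variation at most $\Lambda$ such that the following holds. Consider a possibly randomized procedure that knows the sequence in advance. Suppose that, for every $h$ with these $\nu$ and $L$ and every black-box for $h$, all its replies are $\tau$-answers with probability at least $2/3$. Then in the worst case it makes at least $2^{-\nu-7}(L\Lambda/\tau)^{1-2^{1-\nu}}$ calls.*

*Proof* (i) Apply (8). Suppose first that a bound $\Lambda\ge1$ on the scaled variation is known. Let $\bar R=32m\Lambda$ and $U(p)=T(p)\cap\{|v|\le\bar R\}$.

Once $h(p)$ is known, two calls decide whether $v\in U(p)$. If $v\notin U(p)$, we also obtain $u$ with $u^\top v>1$ and $|u^\top w|\le1$ on $U(p)$. For $|v|>\bar R$, take $u=v/(\bar R|v|)$. Otherwise, with $G_\pm\in\partial h(p\pm v)$, take
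$$u=\frac{G_+-G_-}{1+2h(p)-(G_++G_-)^\top p}.$$
The denominator is at least $1$. The stated properties follow from $G_+^\top(p+w)+G_-^\top(p-w)\le h(p+w)+h(p-w)$, with equality at $w=v$.

*Fitting a cell.* Start with a parallelepiped $P=\{w:|u_i^\top w|\le1,\ i\le m\}$ containing $U(p)$. Let $(v_i)$ be the basis dual to $(u_i)$. If some $v_i/2$ lies outside $U(p)$, replace $u_i$ by the corresponding $u$. Since $u^\top v_i>2$, this more than halves the volume of $P$, and $P$ still contains $U(p)$. Each round costs at most $2m$ calls. When no replacement is possible,
$$\tfrac1{2m}P\subset\operatorname{conv}\{\pm v_i/2\}\subset U(p)\subset P.\tag{18}$$
We then store a *record* $(p,G,P)$, with $G\in\partial h(p)$. Its *region* is the open set $p+\frac1{16m}\operatorname{int}P$, whose closure lies in $p+\frac18U(p)$. By Lemma 1(ii), $G$ is a valid answer throughout the region.

*Following the requests.* Create a record at the first request, starting from the cube $[-\bar R,\bar R]^m$. Since $U(p)$ contains the unit ball, this takes at most $m\log_2(\bar R\sqrt m)$ replacements.

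Next, move along the polygon through the requests. Whenever the moving point reaches a point $p'$ outside all regions, create a record there. This $p'$ lies on the boundary of the region of some record $(p,G,P)$. By Lemma 1(iii) and (18),
$$U(p')\subset4U(p)\subset4P\subset8mU(p)\subset32mU(p').$$
Starting from $4P$, the new record needs at most $m\log_2(32m)$ replacements. Each request is answered from a region containing it.

If $p_j$ is recorded after $p_i$, then $p_j-p_i\notin\frac1{32m}U(p_i)$, while $|p_j-p_i|\le\Lambda=\bar R/(32m)$. The recorded points are therefore $\frac1{32m}$-separated. Theorem 1(i) bounds their number, which also shows that the procedure is finite. The total number of calls is $O(\Lambda^{1-2^{1-\nu}})$, with a constant depending only on $m$.

If $\Lambda$ is unknown, start with the guess $1$. Whenever the total variation exceeds the guess, restart at the current request, with the least power of two exceeding that variation as the new guess. The costs are bounded by a geometric sum.

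(ii) By scaling, take $L=2$ and $\tau=1/4$, and put $X=L\Lambda/\tau=8\Lambda$. Use Example 1 with $r=\nu-1$ and $s=\lceil X^{1/2^r}\rceil$, and let $i=\lceil X/(128s)\rceil\le\#Z$. The requests are $p_{z^1},\dots,p_{z^i}$. By (16), their variation is at most $16s(i-1)\le\Lambda$.

For $\xi\in\{0,1\}^Z$, let $h_\xi$ be the support function of the convex hull of the vectors $g_z+(0,\xi_z/(2R))$. These have norm at most $2$ and still affinely span $\mathbb R^\nu$. The black-box returns the maximizing vector with the lexicographically first index. By (15), $h_\xi(p_z)=|z|^2+\xi_z/2$, so a $\frac14$-answer at $p_z$ determines $\xi_z$.

At a query $(u,t)\in\mathbb R^r\times\mathbb R$, the black-box maximizes
$$\sum_j\Big(\frac{2u_jz_j}{\sigma_j}-\frac{tz_j^2}R\Big)+\frac{t\xi_z}{2R}.$$
If $t>0$, let $I_j$ consist of the integers at distance less than $1$ from the maximizer of the $j$th summand over $[0,n_j-1]$. If $t<0$, let $I_j=\{0,n_j-1\}$. In both cases, a coordinate $z_j\notin I_j$ can be moved by one unit within its range so that the sum gains at least $|t|/R$. This exceeds any change in the last term. All maximizers thus lie in $\prod_jI_j$, which has at most $2^r$ points. If $t=0$, the selected index does not depend on $\xi$.

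Each reply of the black-box is therefore determined by at most $2^r$ bits of $\xi$, whose indices depend only on the query. Draw $\xi$ uniformly and disclose these bits at each call. After fewer than $i/2^r$ calls, some requested bit is undisclosed and conditionally uniform. The probability of success is then at most $1/2$. Finally, $i/2^r\ge2^{-r}X^{1-2^{-r}}/256$, which is the stated bound. □

**Corollary 2** (A method with few outer calls) *Let $\nu\ge2$ and $\Delta=f(x^0)-\inf f<\infty$. Suppose $|Dc|\le J$ on $\mathbb R^n$, $Dc$ is $J'$-Lipschitz, and $\lambda_{\min}(M_k^\ell)\ge\underline\mu>0$. Put $\tau=(m_1-m_2)\mathtt{tol}/8$. Run Algorithm 1 with unlimited memory, replacing each outer subgradient at $C$ by the answer $G$ of Theorem 4(i), and $h(C)$ by $G^\top C$.*

*The method stops after $O(1+\Delta)$ iterations and $O((1+\Delta)^{1-2^{1-\nu}})$ calls to $(\mathtt{bb_h})$. At termination, $\hat G^\ell\in K$ satisfies* (3), *and*
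$$f(x^k)-\hat G^{\ell\top}c(x^k)\le2\,\mathtt{tol},\qquad|d^\ell|^2_{k,\ell}\le\mathtt{tol}.$$
*The constants depend only on $m,L,J,J',\underline\mu,\mu_{\min},m_1,m_2$ and $\mathtt{tol}$.*

*Proof* Let $\tilde f_k\in[f(x^k)-\tau,f(x^k)]$ be the value used in place of $f(x^k)$, and let $\tilde e_\ell,\tilde\delta_\ell$ be the resulting quantities in (4). Then $\tilde e_\ell\ge-\tau$. If the stopping test fails, it follows that $\tilde\delta_\ell\ge\mathtt{tol}/4\ge2\tau$ and $|d^\ell|_{k,\ell}^2\le3\tilde\delta_\ell$.

At a serious step,
$$\tilde f_{k+1}\le\Gamma^{\ell\top}C^\ell+m_2\tilde\delta_\ell\le G^{\ell\top}C^\ell+\tau+m_2\tilde\delta_\ell\le\tilde f_k-(m_1-m_2)\tilde\delta_\ell+\tau\le\tilde f_k-\tau.$$
There are thus at most $1+\Delta/\tau$ serious steps.

At a backtracking step, $m_2\tilde\delta_\ell<LJ'|d^\ell|^2/2$, and hence $\lambda_{\min}(M_k^\ell)<3LJ'/(2m_2)$. Each center therefore has at most $1+3LJ'/(2m_2\mu_{\min})$ backtracking steps.

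At a null step, $G^{\ell\top}C^\ell>\tilde f_k-\tilde\delta_\ell\ge\check h_\ell(C^\ell)$, so $G^\ell\notin\mathtt B_\ell$. With unlimited memory, the vectors obtained at null steps are distinct. There are consequently no more null steps than calls to $(\mathtt{bb_h})$.

Each iteration makes at most two requests, both within $\rho$ of $c(x^k)$. The requests in $N$ iterations thus have variation $O(N)$ and cause $O(N^{1-2^{1-\nu}})$ calls. Altogether,
$$N\le O(1+\Delta)+O(N^{1-2^{1-\nu}}),$$
which gives $N=O(1+\Delta)$ and the bound on the calls. The final inequalities follow from the stopping test and $f(x^k)\le\tilde f_k+\tau$. □

## 7 Concluding remarks

For fixed $\nu\ge3$, our results support the recommendation in [21] to keep past cuts. When the bundle is restarted at serious steps, every trap in Section 5 causes a null step, and with $s=1$ a constant fraction of the steps are null. With unlimited memory, that fraction decays like a power of $N$. Among admissible rules with a given storage, keeping the most recent null-step cuts already achieves the best worst-case order. This rule retains inactive cuts, whereas the experiments in [21] keep only strongly active ones.

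The gain weakens quickly as $\nu$ grows, and Theorem 3 shows that this is unavoidable. The constants in our upper bounds are large, and we make no claim that their dependence on $\kappa$ is sharp. Theorem 3 is a lower bound for Algorithm 1 with a constant metric, and Theorem 4(ii) is a lower bound for following a prescribed path. Neither bounds the cost of finding a critical point by an arbitrary method.

*Comparison with* [18,22]. Those papers use finitely many smooth pieces to improve the dependence on the accuracy. The basic method of [18] compresses its model at every serious step, so its gain arises within a single cycle of null steps. Theorem 2 assumes neither finitely many pieces nor a growth condition, and its gain comes from reusing cuts at later centers. It would be interesting to determine the joint dependence of the number of null steps on $N$, $b$ and $\mathtt{tol}$.

## References

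1. Arya, S., da Fonseca, G.D., Mount, D.M.: On the combinatorial complexity of approximating polytopes. Discrete Comput. Geom. **58**, 849–870 (2017)
2. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. J. Comput. Syst. Sci. **74**, 97–114 (2008)
3. Braun, G., Pokutta, S., Zink, D.: Lazifying conditional gradient algorithms. J. Mach. Learn. Res. **20** (2019)
4. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Sib. Math. J. **16**, 852–853 (1975)
5. Bubeck, S., Eldan, R.: The entropic barrier: exponential families, log-concave geometry, and self-concordance. Math. Oper. Res. **44**, 264–276 (2019)
6. Colesanti, A., Hug, D.: Steiner type formulae and weighted measures of singularities for semi-convex functions. Trans. Am. Math. Soc. **352**, 3239–3263 (2000)
7. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**, 424–454 (2023)
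8. Du, Y., Ruszczyński, A.: Rate of convergence of the bundle method. J. Optim. Theory Appl. **173**, 908–922 (2017)
9. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory **10**, 227–236 (1974)
10. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
11. Giesen, J., Jaggi, M., Laue, S.: Approximating parameterized convex optimization problems. ACM Trans. Algorithms **9** (2012)
12. Giesen, J., Mueller, J., Laue, S., Swiercy, S.: Approximating concavely parameterized optimization problems. Adv. Neural Inf. Process. Syst. **25**, 2105–2113 (2012)
13. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday, pp. 187–204. Interscience, New York (1948)
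14. Kiwiel, K.C.: Efficiency of proximal bundle methods. J. Optim. Theory Appl. **104**, 589–603 (2000)
15. Klartag, B.: On convex perturbations with a bounded isotropic constant. Geom. Funct. Anal. **16**, 1274–1290 (2006)
16. Lewis, A.S., Wright, S.J.: A proximal method for composite minimization. Math. Program. **158**, 501–546 (2016)
17. Liang, J., Monteiro, R.D.C., Zhang, H.: Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv:2303.14896 (2023)
18. Lin, Z., Zhang, Z.: Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480 (2026)
19. Noll, D., Prot, O., Rondepierre, A.: A proximity control algorithm to minimize nonsmooth and nonconvex functions. Pac. J. Optim. **4**, 569–602 (2008)
20. de Oliveira, W., Royset, J.O.: Composite optimization using local models and global approximations. arXiv:2602.11594 (2026)
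21. Sagastizábal, C.: Composite proximal bundle method. Math. Program. **140**, 189–233 (2013)
22. Zhang, Z., Sra, S.: Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465 (2025)
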